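# Ordered Field Property for Zero-Sum Stochastic Games with Oscillating Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite zero-sum stochastic game the average reward need not converge. We let the payoff be any continuous semialgebraic function of its lower and upper limits, which may also depend on the set of states visited infinitely often. If this function and the data of the game are defined over the real algebraic numbers, we prove that the value vector is algebraic and can be computed exactly. Neither monotonicity of the payoff nor any structure of the transitions is assumed. An example with a transcendental value shows that the result does not extend to rewards in $\mathbb R^3$.

**Key words.** Stochastic games, ordered field property, algebraic numbers, limiting average, semialgebraic sets.

**AMS subject classifications.** 91A15, 14P10.

## 1. Introduction

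Weyl [21] showed that the value of a matrix game lies in every ordered field containing its entries. For the stochastic games of Shapley [19] this fails over $\mathbb Q$. Avrachenkov, Ejov, Filar and Moghaddam [3] proved, by Gröbner basis methods, that it holds over the field $\mathbb F$ of real algebraic numbers for the discounted and the limiting average criteria.

For these two criteria much is known. The algebraic approach goes back to Bewley and Kohlberg [5]. Degree bounds were given by Hansen et al. [12] and Oliu-Barton [18]. Asadi and Chatterjee showed that every element of $\mathbb F$ is the value of a game with rational data [1], and they reduced exact comparison of values to the existential theory of the reals [2].

The limiting average criterion records only the lower limit $\underline m$ of the average reward, and it evaluates this number linearly. It cannot describe a player who is paid for the amplitude $\overline m-\underline m$ of the oscillations, where $\overline m$ is the upper limit. Nor can it describe one who wants to place their midpoint near one of several targets.

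In this paper we establish the ordered field property for all payoffs
$$\varphi(\mathrm{Inf},\underline m,\overline m),$$
where $\mathrm{Inf}$ is the set of states visited infinitely often and $\varphi$ is continuous and semialgebraic over $\mathbb F$ (Theorem 4.4). Both algebraicity statements of [3] are special cases. So is algebraicity for parity objectives, which follows from the formulas of de Alfaro and Majumdar [10].

The closest results on other functions of the averages concern games of perfect information. Hunter and Raskin [13] solve deterministic games in which $\underline m$ must lie in a finite union of intervals. Mean-payoff parity objectives are treated in [9], and conjunctions of thresholds in [8]. With several reward functions, Boolean combinations of thresholds on lower and upper limits are undecidable (Velner [20]).

Our analysis uses several known ideas: value classes [7], restarting a nearly optimal strategy [16], Blackwell's quadratic potential [6], discount rates that vary along the play [17], and Zielonka's recursion for Muller games [22]. Here that recursion runs over nested intervals, and its depth is unbounded. The main new step replaces it by a single first-order condition (Proposition 4.2).

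## 2. Definitions and preliminaries of stochastic games

### 2.1. The game

A stochastic game has a finite state set $S$, finite action sets, rewards $r(s,i,j)$ and a law of motion $p(s'|s,i,j)$. Player I maximizes and player II minimizes. They move simultaneously, observe the whole history, and use behavior strategies $\mu$ and $\nu$. After a rational affine change of scale, the rewards lie in $[0,1]$.

Let $s_t$ and $r_t$ be the state and reward at stage $t\ge0$, and put
$$m_n=\frac1n\sum_{t<n}r_t,\qquad \underline m=\liminf m_n,\qquad \overline m=\limsup m_n .$$
A *window* is a nonempty closed interval $W\subset[0,1]$. The *outcome* of a play is $o=(\mathrm{Inf},[\underline m,\overline m])$. It is unchanged when finitely many initial stages are deleted.

The space $\mathcal O$ of pairs (subset of $S$, window) is a finite disjoint union of triangles. We use the maximum norm on each triangle and place distinct triangles at distance $2$. All sets of outcomes below are Borel, and $[W]$ denotes the set where $[\underline m,\overline m]\subset W$. The game $\Gamma_\varphi$ has payoff $\mathbf E\,\varphi(o)$.

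We use the following results.

**(P1)** A game with finitely many states and actions, whose payoff is a bounded Borel function of the play, has a value [15, 14].

**(P2)** For stage payoffs $\rho$ and discount rate $\lambda\in(0,1)$, the value $y_\lambda$ is the unique solution of
$$y(s)=\operatorname{val}\Big[\lambda\rho(s,i,j)+(1-\lambda)\sum_{s'}p(s'|s,i,j)y(s')\Big]_{i,j}$$
[19]. It has a limit $y_0$, and $\|y_\lambda-y_0\|=O(\lambda^{1/M})$ for some integer $M\ge1$ [5]. For every $\delta>0$, player II can keep the expected upper limit of the average payoff below $y_0+\delta$, and symmetrically for player I [17].

**(P3)** Fix a real closed subfield $\mathbb K\subset\mathbb R$, such as $\mathbb F$. *Definable* means semialgebraic over $\mathbb K$. Definable sets are effectively closed under first-order operations, and a definable point has coordinates in $\mathbb K$. Cell decomposition and the monotonicity theorem hold uniformly in parameters [4, 11].

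### 2.2. Local games

Let $Z\subset S$, and let $g\in\mathbb R^{S\setminus Z}$ be a vector of exit payoffs. Write $\zeta$ for the first time outside $Z$, and put $G_n=g(s_\zeta)\mathbf 1_{\{\zeta\le n\}}$ and $G_\infty=\lim G_n$. Stopping times may be infinite.

For a bounded Borel $f:\mathcal O\to\mathbb R$, the game $\Gamma(Z,g,f)$ pays $G_\infty+f(o)\mathbf 1_{\{\zeta=\infty\}}$. Let $v$ be its value, with $v=g$ outside $Z$. A $\delta$-optimal strategy of player I satisfies
$$\mathbf E\big[v(s_\theta)\mathbf 1_{\{\theta<\infty\}}+f(o)\mathbf 1_{\{\theta=\infty\}}\big]\ge v(s_0)-\delta \tag{2.1}$$
for all $\nu$ and all stopping times $\theta\le\zeta$, because player II may switch to a nearly optimal strategy at $\theta$.

In the *stopping game* $\Gamma^+(Z,g,f)$, player II has an extra action that ends the game with payoff $0$. Thus he also chooses a randomized stopping time $\theta$, and the payoff is $G_\theta+f(o)\mathbf 1_{\{\theta=\zeta=\infty\}}$. The value is at most $0$ on $Z$. Inequalities for expectations that hold for all stopping times extend to randomized ones by averaging.

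**Definition 2.1.** Player I *holds* $E\subset\mathcal O$ in $(Z,g)$ if, for every initial state in $Z$, every $\nu$ and every $\delta>0$, she has a strategy such that

- (H1) $\mathbf E\,G_\theta\ge-\delta$ for every stopping time $\theta$;
- (H2) $o\in E$ almost surely on $\{\zeta=\infty\}$.

She *wins* $E$ in $(Z,g)$ if she holds it in $(Z,g-c)$ for some constant $c>0$. She *nearly holds* a compact set if she holds each of its neighborhoods. For player II, exchange the roles and replace $g$ by $-g$. Every statement below has a symmetric version.

It suffices to check (H1) for bounded $\theta\le\zeta$. When $(Z,g)$ is fixed and $Z'\subset Z$, the words "in $Z'$" refer to $(Z',g)$, with $g$ extended by $0$ on $Z\setminus Z'$. Holding passes to larger $E$, to larger $g$, to positive multiples of $g$, and to subsets of $Z$. In particular, winning implies holding.

**Lemma 2.2.** *The game $\Gamma^+(Z,g,f)$ has value $0$ on $Z$ if and only if player I holds $\{f\ge-\varepsilon\}$ in $(Z,g)$ for every $\varepsilon>0$.*

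*Proof.* The "if" part follows from (H1), (H2) and (P1).

Conversely, fix $\nu$, and put $\delta_k=2^{-k}\delta$ and $F=G_\infty+f(o)\mathbf 1_{\{\zeta=\infty\}}$. At time $\tau_k$, with $\tau_1=0$, player I starts a $\delta_k$-optimal strategy of the stopping game. Let $X_n$ be the conditional expectation of $F$ at time $n$ if this strategy were kept forever. Let $\tau_{k+1}$ be the first $n$ with $\tau_k<n<\zeta$ and $X_n<-\varepsilon$.

Put $Y_k=F\mathbf 1_{\{\tau_k=\infty\}}$. The martingale of phase $k$ starts at or above $-\delta_k$, so optional stopping gives
$$\varepsilon\,\mathbf P(\tau_{k+1}<\infty)\le \mathbf EY_{k+1}-\mathbf EY_k+\delta_k .$$
Summing shows that there is almost surely a last phase. In it $X_n\to F$ by martingale convergence, which gives (H2). For bounded $\theta$, the increment of $G$ during phase $k$ and up to $\theta$ has expectation at least $-\delta_k$. This gives (H1). ∎

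**Lemma 2.3.** *The value of $\Gamma(Z,g,f)$ is the greatest $w\in\mathbb R^S$ that extends $g$ and has the following property: for all $c\in\mathbb R$ and $\varepsilon>0$, player I holds $\{f\ge c-\varepsilon\}$ in $(Z_c,w-c)$, where $Z_c=\{s\in Z:w(s)=c\}$.*

*Proof.* For $w=v$, inequality (2.1) shows that $\Gamma^+(Z_c,v-c,f-c)$ has value $0$. So $v$ has the property, by Lemma 2.2.

Let $w$ have the property, and fix $\nu$, $\varepsilon$ and $\delta$. On the $k$th entry into one of the classes $Z_c$, player I starts a holding strategy with tolerance $2^{-k}\delta$. Let $Y_k$ be the value of $w$ at this entry. If there is no $k$th entry, let $Y_k$ be the final value of $w(s_{n\wedge\zeta})$.

By (H1), $Y_k+\sum_{l<k}2^{-l}\delta$ is a bounded submartingale, so $Y_k$ converges. As $w$ takes finitely many values, there are almost surely finitely many entries. By (H2) the payoff is at least $\lim Y_k-\varepsilon$, whose expectation is at least $w(s_0)-\delta-\varepsilon$. Thus $v\ge w$. ∎

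**Lemma 2.4.** *Player I holds $E$ in $(Z,g)$ if and only if player II wins $E^c$ in no nonempty subset of $Z$.*

*Proof.* Let $f=1$ on $E$ and $f=-1$ elsewhere. Suppose that I holds $E$ in $(Z',g)$ and that II holds $E^c$ in $(Z',g+c)$, where we may take $0<c\le1$. By Lemma 2.3 and its symmetric version, the value of $\Gamma(Z',g,f)$ on $Z'$ is both at least $0$ and at most $-c$. So $Z'$ is empty. This proves "only if".

Now suppose that I does not hold $E$. Passing to a minimal subset, assume that she holds it in all proper subsets of $Z$. By Lemma 2.2, the value $v^+$ of $\Gamma^+(Z,g,f)$ has a negative minimum $-c$ on $Z$. Let $Z_1$ be the set where it is attained.

If $Z_1\ne Z$, let $-c'\in(-c,0]$ be the minimum of $v^+$ on $Z\setminus Z_1$. By holding $E$ in $Z_1$ and playing nearly optimally afterwards, player I obtains at least $-c'-\delta$ from $Z_1$, for any $\delta>0$. This is impossible, so $v^+=-c$ on $Z$.

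Let $s$ maximize on $Z$ the value $v\ge v^+$ of $\Gamma(Z,g,f)$. By (2.1), a $\delta$-optimal strategy from $s$ earns at least $v(s)\big(1-\mathbf P(\theta<\zeta)\big)-\delta$ in the stopping game. Hence $-c\ge\min(v(s),0)$, and $v=-c$ on $Z$. By Lemma 2.3, player II holds $E^c$ in $(Z,g+c)$. ∎

## 3. Steering the average reward

We first determine when a player can confine the average to a window.

**Lemma 3.1.** *Let $W=[a,b]$. Player I holds $[W]$ in $(Z,g)$ if and only if she holds each of $\{\overline m\ge a\}$ and $\{\underline m\le b\}$. This condition is definable in $(p,r,g,a,b)$.*

*Proof.* Consider two ordinary stochastic games, with stage payoffs $\rho=r-a$ and $\rho=b-r$ on $Z$. In both, the other states are absorbing with payoff $g$, and player II has an extra action that pays $0$ forever. Their discounted values satisfy $y_\lambda\le0$ on $Z$.

If I holds the two sets in the statement, then (P2) gives $y_0=0$ on $Z$ in both games. This last condition is definable. It remains to show that it lets her hold $[W]$.

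By (P2), in each game she has a stationary strategy ensuring, for $t<\zeta$,
$$\mathbf E_t\big[\lambda\rho_t+(1-\lambda)y_\lambda(s_{t+1})\big]\ge y_\lambda(s_t). \tag{3.1}$$
Here $\mathbf E_t$ conditions on the history up to $s_t$. By compactness this also holds for $\lambda=0$.

Take an exponent $M$ valid for both games, and put $n_k=k^{2M}$ and $\ell_k=1-n_k/n_{k+1}$ for $k\ge0$. Then $1/(k+1)\le\ell_k\le2M/(k+1)$. Set $m_0=a$, fix $\eta\in(0,1)$, and let
$$d_k=\operatorname{dist}(m_{n_k},W),\qquad \lambda_k=\eta d_k/n_{k+1}.$$
During the stages $n_k\le t<n_{k+1}$, player I uses (3.1) with rate $\lambda_k$. She takes the first game if $m_{n_k}<a$ and the second otherwise.

Let $\theta\le\zeta$ be bounded. On $\{\theta>n_k\}$ put $n=\theta\wedge n_{k+1}$, and sum (3.1) over $n_k\le t<n$. We have $y_{\lambda_k}(s_n)\le G_n$, $\lambda_kn_{k+1}\le1$, and $y_\lambda=O(\lambda^{1/M})$ on $Z$. At most one of the states $s_{t+1}$ lies outside $Z$. Therefore
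$$\mathbf E_{n_k}\Big[G_n-G_{n_k}+\lambda_k\sum_t\rho_t\Big]\ge-C_1\eta^{1/M}(k+1)^{-2}, \tag{3.2}$$
where $C_1$ depends only on the two games.

Next, $m_n-m_{n_k}=\frac1n\sum_t(r_t-m_{n_k})$ has modulus at most $\ell_k$. Replacing $1/n$ by $1/n_{k+1}$ changes it by at most $\ell_k^2$. Expanding the squared distance from $m_n$ to the point of $W$ nearest to $m_{n_k}$ gives
$$\operatorname{dist}(m_n,W)^2-d_k^2\le-\frac{2d_k}{n_{k+1}}\sum_t(\rho_t+d_k)+3\ell_k^2. \tag{3.3}$$

Multiply (3.3) by $\eta/2$, use it to bound $\lambda_k\sum_t\rho_t$ in (3.2), and sum over $k$. The squared distances telescope and $d_0=0$, so
$$\mathbf E\,G_\theta\ge\eta\,\mathbf E\sum_{k:\,n_{k+1}\le\theta}\ell_kd_k^2-C_2\eta^{1/M},$$
with $C_2$ independent of $\eta$, $\nu$ and $\theta$. For small $\eta$ this gives (H1).

Since $G$ is bounded, it also gives $\sum d_k^2/(k+1)<\infty$ almost surely on $\{\zeta=\infty\}$. As $|d_{k+1}-d_k|\le2M/(k+1)$, an inequality $d_k\ge2\varepsilon$ forces $d_l\ge\varepsilon$ for $k\le l\le(1+\varepsilon/(2M))k$. This can happen only finitely often. Hence $d_k\to0$, and (H2) follows. ∎

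Holding strategies will be restarted infinitely often, so we need uniform control of their initial deviations.

**Lemma 3.2.** *Let $|g|\le1$ and $0<\delta\le1$, and suppose that player I holds $E\subset[W]$ in $(Z,g)$. Let $\sigma_N$ be the first $n<\zeta$ at which*
$$D_n:=n\operatorname{dist}(m_n,W)-\delta n>N .$$
*There are $N$ and a strategy such that, for all initial states in $Z$, all $\nu$ and all stopping times $\theta\le\sigma_N$,*
$$\mathbf E\,G_\theta\ge\mathbf P(\theta=\sigma_N<\infty)+\mathbf P(\theta=\zeta=\infty,\ o\notin E)-\delta. \tag{3.4}$$

*Proof.* The game $\Gamma^+(Z,g,\mathbf 1_E-1)$ has value $0$. For $h\in[-1,0]^Z$, let $T_Nh$ be the value when this game is also ended at time $\sigma_N$, with payoff $h(s_{\sigma_N})$. The map $T_N$ is nonexpansive. All payoffs are at least $-1$, so $w_N=T_N(-1)$ increases to a limit $w$. It suffices to prove $w=0$.

The quantity $D$ is subadditive under concatenation of histories, and $D_{\sigma_N}\le N+1$. By restarting at $\sigma_N$, player I therefore obtains $w_{N+N'+1}\ge T_Nw_{N'}$. Letting $N'\to\infty$ gives $w\ge T_Nw$ for every $N$.

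Now let player II act in phases in the unmodified stopping game. At the start $\tau$ of phase $k$ he takes $N=2\tau$. He plays $2^{-k}\varepsilon$-optimally in the game defining $T_Nw$ until its time $\sigma_N$, counted from $\tau$. If the phase ends in this way at time $n$, the overall average satisfies
$$n\operatorname{dist}(m_n,W)\ge\delta(n-\tau)+2\tau-\tau\ge\delta n .$$
So if there are infinitely many phases, then $o\notin E$ and the payoff is $-1$.

Let $Y_k$ be $w$ at the start of phase $k$, or the final payoff if that phase never starts. Then $\mathbf EY_{k+1}\le\mathbf EY_k+2^{-k}\varepsilon$, and the payoff is at most $\liminf Y_k$. Fatou's lemma gives $0\le w+\varepsilon$ for every $\varepsilon>0$. ∎

**Lemma 3.3.** *Let $C=[\alpha,\beta]$ be a window, let $a\ge\alpha$ and $b\le\beta$, and suppose that*
$$[C]\cap\{\mathrm{Inf}=Z,\ \underline m\le a,\ \overline m\ge b\}\subset E\subset[C]. \tag{3.5}$$
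*Assume that player I holds $[C]$ in $(Z,g)$.*

(a) *Suppose that she holds $E$ in every proper subset of $Z$, and that for all $a'>a$ and $b'<b$ she holds in $Z$ each of*
$$E\cup\{\underline m<a',\ \overline m\le\beta\},\qquad E\cup\{\overline m>b',\ \underline m\ge\alpha\}.$$
*Then she holds $E$ in $Z$.*

(b) *Suppose that $E$ is compact, that she nearly holds it in every proper subset of $Z$, and that she nearly holds in $Z$ each of*
$$E\cup\{\underline m\le a,\ \overline m\le\beta\},\qquad E\cup\{\overline m\ge b,\ \underline m\ge\alpha\}.$$
*Then she nearly holds $E$ in $Z$.*

*Proof.* (a) Scale $g$ so that $|g|\le1$. Given $\delta\in(0,1)$, choose $\delta_k>0$ with $(|Z|+3)\sum\delta_k\le\delta$. Player I plays in rounds $k=1,2,\dots$, each consisting of the following phases.

1. She holds the first displayed set, with $a'=a+1/k$ and window $[0,\beta]$, until $m_n<a'$.
2. She holds the second, with $b'=b-1/k$ and window $[\alpha,1]$, until $m_n>b'$.
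3. For each $z\in Z$ in turn, she holds $E$ in $Z\setminus\{z\}$, with window $C$, until the state is $z$.
4. She holds $[C]$, with window $C$, until the time has more than doubled and exceeds $(k+1)(N_{k+1}+1)$.

In each phase she starts afresh the strategy of Lemma 3.2 with parameter $\delta_k$. The number $N_k$ is the largest of the constants $N$ for round $k$. The goals refer to the overall average and time, and a phase whose goal is already met is skipped. A phase also ends at its own time $\sigma_N$.

Say that a phase *fails* if it ends at $\sigma_N$, or if it lasts forever with an outcome outside the set being held. Summing (3.4) gives, for every stopping time $\theta$,
$$\mathbf E\,G_\theta\ge\mathbf E[\text{number of failures up to }\theta]-\delta. \tag{3.6}$$
In particular, there are almost surely finitely many failures.

Consider a play with $\zeta=\infty$ and finitely many failures. If some phase lasts forever without failing, its goal is never met, and so $o\in E$.

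If every phase ends, all but finitely many goals are met. Then $\mathrm{Inf}=Z$, $\underline m\le a$ and $\overline m\ge b$. Put $e_n=\operatorname{dist}(m_n,C)$. During a phase of round $k$ that starts at $\tau\ge1$,
$$e_n\le(\tau/n)e_\tau+\delta_k+(N_k+1)/n .$$
This follows from the definition of $\sigma_N$, except below $\alpha$ in phase 1 and above $\beta$ in phase 2. There the stopping rule limits the overshoot to $1/n$. The last two terms tend to $0$, the number of phases per round is fixed, and in all late rounds phase 4 ends with $\tau/n<1/2$. Hence $e_n\to0$, and $o\in E$ by (3.5).

Thus (3.6) gives $\mathbf E\,G_\theta\ge\mathbf P(\theta=\zeta=\infty,\ o\notin E)-\delta$. Lemma 2.2 completes the proof.

(b) Apply (a) to the closed $\eta$-neighborhoods of $E$ and $C$, for each $\eta\in(0,1)$. They satisfy (3.5), as is seen by projecting $\underline m$ and $\overline m$ onto $C$. The sets required in (a) are neighborhoods of those given in (b). ∎

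## 4. Games with oscillating averages

### 4.1. Definitions and preliminaries of guarded windows

A *position* $\pi=(W,J)$ consists of a window $W=[a,b]$ and the set $J\subset\{-,+\}$ of its ends (lower, upper) that are *guarded* by player I. Player II guards the other ends.

The *corridor* $C_I$ of player I is obtained from $W$ by replacing $a$ with $0$ unless she guards the lower end, and $b$ with $1$ unless she guards the upper end. The corridor $C_{II}$ is defined likewise. Thus $C_I\cap C_{II}=W$. We note that
$$\text{if I holds }[C_I]\cup[C_{II}]^c,\text{ then she holds }[C_I]. \tag{4.1}$$
This is trivial if she guards both ends or neither. If she guards only the upper end, the first set lies in $\{\underline m\le b\}$, and Lemma 3.1 applies. The remaining case is symmetric.

Fix a finite *grid* in $[0,1]$ containing $0$ and $1$. Let $\lceil a\rceil$ be the least grid point $\ge a$, and $\lfloor b\rfloor$ the greatest grid point $\le b$. A set $\Omega\subset\mathcal O$ is a *grid set* if membership of $(Y,[a,b])$ depends only on $(Y,\lceil a\rceil,\lfloor b\rfloor)$. For such a set define the disjoint objectives
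$$A_I(\pi)=[C_I]\cap\big(\Omega\cup[C_{II}]^c\big),\qquad A_{II}(\pi)=[C_{II}]\cap\big(\Omega^c\cup[C_I]^c\big).$$

The *rank* of $W$ is the number of grid points in it. A *I-successor* of $\pi$ is obtained by moving one end inward so that the rank drops, and assigning that end to player I. This shrinks $A_I$ and enlarges $A_{II}$. We define II-successors symmetrically.

**Lemma 4.1.** *Let $\Omega$ be a grid set and let $Z\neq\emptyset$.*

(a) *Player II holds $A_{II}(\pi)$ in $(Z,g)$ if and only if player I wins $A_I(\pi)$ in no nonempty subset of $Z$.*

(b) *Suppose that $(Z,W)\notin\Omega$, that II holds $[C_{II}]$ in $Z$, and that I wins $A_I(\pi)$ in $Z$ but in no nonempty proper subset. Then she wins $A_I(\pi')$ in $Z$ for some I-successor $\pi'$.*

*Proof.* We first establish a rule.

(R) *Suppose that $(Z,W)\in\Omega$. If I holds $[C_I]$ in $Z$, holds $A_I(\pi)$ in all proper subsets, and holds $A_I(\pi')$ in $Z$ for all II-successors $\pi'$, then she holds $A_I(\pi)$ in $Z$.*

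Apply Lemma 3.3(a) to $E=A_I(\pi)$ and $C=C_I=[\alpha,\beta]$, with thresholds $\lceil a\rceil$ and $\lfloor b\rfloor$. An outcome on the left of (3.5) is either outside $[W]$, hence outside $[C_{II}]$, or in the grid cell of $(Z,W)$. So it lies in $E$. Next let $a'>\lceil a\rceil$. If $a'\le b$, the set $E\cup\{\underline m<a',\overline m\le\beta\}$ contains $A_I(\pi')$ for the II-successor with window $[a',b]$. If $a'>b$, it contains $[C_I]$. The upper end is similar, and (R) follows.

We now claim that, for every $g$, a player who holds the complement of the opponent's objective also holds his or her own. Use induction on $|Z|$ and then on the rank. By symmetry assume $(Z,W)\in\Omega$.

If I holds $A_{II}(\pi)^c$, then (4.1) and the induction hypothesis supply all the premises of (R). So she holds $A_I(\pi)$. If II holds $A_I(\pi)^c$, then by Lemma 2.4 player I wins $A_I(\pi)$ in no nonempty subset of $Z$. By the case just proved and by induction, the same is true of $A_{II}(\pi)^c$. So II holds $A_{II}(\pi)$, again by Lemma 2.4. This proves the claim, which together with Lemma 2.4 gives (a).

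In (b), part (a) shows that II holds $A_{II}(\pi)$ in all proper subsets but not in $Z$. By his version of (R), he does not hold $A_{II}(\pi')$ for some I-successor $\pi'$. By (a), player I wins $A_I(\pi')\subset A_I(\pi)$ in some nonempty subset, which must be $Z$. ∎

### 4.2. The games over the ordered field of algebraic numbers

The depth of the recursion in Lemma 4.1 grows as the grid is refined. We now replace it by a condition that mentions no grid.

Fix $(Z,g)$ with $Z\ne\emptyset$, and a compact set $K\subset\mathcal O$. For a position $\pi$, let $R$ be the set of outcomes that reach an end guarded by II. Reaching the lower end means $\underline m\le a$, and reaching the upper end means $\overline m\ge b$. Define the compact set
$$F(\pi,K)=[C_I]\cap(K\cup R).$$

Call $\pi$ *admissible* if player I holds $[C_I]$ in $Z$ and nearly holds $F(\pi,K)$ in every proper subset of $Z$. Call it *settled* if it is admissible and one of the following holds:

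- (S1) player II does not hold $[C_{II}]$ in $Z$;
- (S2) player I nearly holds $F(\pi,K)$ in $(Z',g-c)$ for some nonempty $Z'\subsetneq Z$ and $c>0$, where $g$ is extended by $0$ before $c$ is subtracted;
- (S3) $F(\pi,K)=[C_I]$.

*At a settled position, player I nearly holds $F(\pi,K)$ in $Z$.* Indeed, suppose that she does not hold some neighborhood $E$. Then (S3) fails. By admissibility and Lemma 2.4, player II wins $E^c$ in $Z$ itself. This excludes (S2), by Lemma 2.4. It excludes (S1) by his version of (4.1), since $E^c\subset[C_{II}]\cup[C_I]^c$.

Let $J=\{-\}$ or $J=\{+\}$. A *$J$-staircase from $W$* is a finite sequence of nested windows that starts at $W$ and ends at some $W'$ with $(W',J)$ settled. Each step moves one end inward. The end guarded by I moves freely. When the other end moves, every window $W''$ passed, including the first and last, must satisfy
$$(Z,W'')\in K\quad\text{and}\quad(W'',J)\text{ is admissible}. \tag{4.2}$$

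A window $W_0$ is a *certificate* for $K$ if $\pi_0=(W_0,\{-,+\})$ is settled, or if both of the following hold:

- (C1) $\pi_0$ is admissible, $(Z,W_0)\in K$, and there are staircases of both kinds from $W_0$;
- (C2) for every window $W\subset W_0$, either $(Z,W)\in K$, or $(W,\emptyset)$ is settled, or there is a staircase of at least one kind from $W$.

**Proposition 4.2.** (a) *If $K$ has a certificate, player I nearly holds $K$ in $(Z,g)$.*

(b) *If player I wins a compact subset of the interior of $K$ in $(Z,g)$, then $K$ has a certificate.*

*Proof.* (a) Since $F(\pi_0,K)\subset K$, we may assume (C1) and (C2). Let $K'$ be the closed $\varepsilon$-neighborhood of $K$. Call $\pi$ *good* if I nearly holds $F(\pi,K')$ in $Z$. Settled positions are good, and we have the following rule.

(G) *Let $\pi=(W,J)$ be admissible, with $(Z,W)\in K$. Suppose that $|W|\le\varepsilon$, or that each end separately can be moved inward by some amount in $[0,\varepsilon]$ and assigned to II so as to give a good position. Then $\pi$ is good.*

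To see this, apply Lemma 3.3(b) to $E=F(\pi,K')$ and $C=C_I$, with thresholds $a+\varepsilon$ and $b-\varepsilon$. An outcome on the left of (3.5) lies in $R$ or within $\varepsilon$ of $(Z,W)$. Each of the two sets required by the lemma contains $F(\pi',K')$ for the corresponding good position $\pi'$, or contains $[C_I]$ if $|W|\le\varepsilon$.

We prove two assertions for windows $W\subset W_0$ with $|W|\le n\varepsilon$, by induction on $n\ge1$:

1. If there is a $J$-staircase from $W$, then $(W,J)$ is good.
2. The position $(W,\emptyset)$ is good.

For the first, divide the moves of II's end into steps of length at most $\varepsilon$, and work backward from the settled position. A move of I's end only shrinks $F$, so goodness passes backward through it. At a move of II's end, use (4.2) and (G). The next position on the staircase serves for II's end. If the window is longer than $\varepsilon$, moving I's end by $\varepsilon$ and assigning it to II gives a good position, by the second assertion for $n-1$.

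For the second, note that $(W,\emptyset)$ is admissible because $\pi_0$ is. In the first case of (C2), use (G) and induction. The second case is immediate. In the third, use the first assertion and $F((W,J),K')\subset F((W,\emptyset),K')$.

Finally, (C1) and (G), with moves of length $0$, show that $\pi_0$ is good. Hence I nearly holds $K'$ for every $\varepsilon$, which proves (a).

(b) For a sufficiently fine grid, player I wins a grid set $\Omega$ contained in the interior of $K$. Call $\pi$ *won* if she wins $A_I(\pi)$ in $Z$. Since $A_I(\pi)\subset F(\pi,K)$, won positions are admissible, and Lemma 4.1(b) gives:

(D) *A won, unsettled position with $(Z,W)\notin\Omega$ has a won I-successor.*

The position $([0,1],\{-,+\})$ is won. Choose $W_0$ of least rank such that $\pi_0=(W_0,\{-,+\})$ is won. If $\pi_0$ is settled we are done. Otherwise (D) shows that $(Z,W_0)\in\Omega\subset K$.

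We claim that if $W=[a,b]\subset W_0$ and $(W,\{+\})$ is won, then there is a $\{+\}$-staircase from $W$. Use induction on the rank, and assume that the position is not settled.

Suppose first that $(Z,W)\notin\Omega$, and take a won I-successor. It cannot move the lower end, since I would then guard both ends of a window of smaller rank than $W_0$. So it moves the upper end. This is a free move, and induction applies.

Suppose next that $(Z,W)\in\Omega$. Raising the lower end enlarges $A_I$, so the position remains won. The pair $(Z,[a',b])$ stays in $\Omega$ for $a\le a'\le\min(\lceil a\rceil,b)$. If $\lceil a\rceil\ge b$, we reach $[b,b]$, which is settled by (S3). Otherwise we move slightly past $\lceil a\rceil$, remaining in $K$, and the rank drops. This proves the claim. The claim for $\{-\}$ is symmetric.

Both $(W_0,\{-\})$ and $(W_0,\{+\})$ are won, so (C1) holds. For $W\subset W_0$, the position $(W,\emptyset)$ is won because its objective contains $\Omega$. If the first two cases of (C2) fail, (D) gives a won I-successor. A free move leads to its window, and the claim supplies the rest of a staircase. ∎

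Staircases may have arbitrarily many steps. Their existence is nevertheless a first-order property.

**Lemma 4.3.** *Let $B$ range over a definable family of bounded subsets of $\mathbb R^2$. Allow arbitrary upward moves, and rightward moves along segments contained in $B$. The relation "$Q$ can be reached from $P$ in finitely many moves" is definable, uniformly in the parameters.*

*Proof.* By (P3), partition $B$ definably into at most $N$ cells, with $N$ independent of the parameters. We may take each cell to be a point, a vertical segment, the graph of a constant or strictly monotone continuous function, or an open band $u(x)<y<w(x)$ between two such graphs. Call the bands and the horizontal cells *wide*. A *jump* goes from $P$ to a point $Q\ge P$ (coordinatewise) in the same wide cell.

Every jump can be realized by ordinary moves. This is clear for a horizontal cell. In a band with $u$ nonincreasing, go right and then up. If $w$ is nonincreasing, go up and then right. If both increase, subdivide $[x_P,x_Q]$ so finely that $u(x_{l+1})<w(x_l)$. Cross the $l$th subinterval at the median of the three heights $y_P$, $y_Q$ and $\frac12(u(x_{l+1})+w(x_l))$. These medians are nondecreasing and lie strictly between $u(x_{l+1})$ and $w(x_l)$.

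Now take a shortest sequence of moves and jumps from $P$ to $Q$. Every rightward move meets a wide cell, and a jump is counted as meeting its own cell. At most three of them meet a given wide cell. Otherwise the part from the first to the last could be replaced by a jump and at most two moves. Upward moves are never consecutive, so the length is at most $6N+1$. Reachability within this many steps is definable. ∎

**Theorem 4.4.** *Let $\mathbb K$ be a real closed subfield of $\mathbb R$, and fix finite state and action sets. Let $\varphi:\mathcal O\to\mathbb R$ range over a family of continuous functions that is semialgebraic over $\mathbb K$. Then the value vector of $\Gamma_\varphi$ is a semialgebraic function over $\mathbb K$ of the transition probabilities, the rewards in $[0,1]$ and the parameters of $\varphi$.*

*In particular, if the data lie in $\mathbb F$ and $\varphi$ is continuous and semialgebraic over $\mathbb F$, then the value vector lies in $\mathbb F^S$.*

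*Proof.* We claim that, for either player and any definable family of compact sets $K$, the statement "the player nearly holds $K$ in $(Z,g)$" is definable in $p,r,g$ and the parameters of $K$. Use induction on $|Z|$. For $Z=\emptyset$ the statement is always true.

Let $Z\ne\emptyset$. The sets $F(\pi,K)$ form definable compact families. By the induction hypothesis and Lemma 3.1, admissible and settled positions are definable. Apply Lemma 4.3 to the set of windows satisfying (4.2), in the coordinates $(a,-b)$ for $J=\{+\}$ and $(-b,a)$ for $J=\{-\}$. It follows that the existence of a staircase, and hence of a certificate, is definable.

Put $K_\varepsilon=\{o:\operatorname{dist}(o,K)\ge\varepsilon\}$, with $K_\varepsilon=\mathcal O$ if $K$ is empty. By Lemma 2.4, player II fails to nearly hold $K$ exactly when player I wins some $K_\varepsilon$ in some nonempty subset of $Z$. Since $K_{\varepsilon/2}$ is a neighborhood of $K_\varepsilon$, Proposition 4.2 shows that this happens exactly when, for some $\varepsilon,c>0$,

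- player I nearly holds $K_\varepsilon$ in $(Z',g-c)$ for some nonempty $Z'\subsetneq Z$, or
- $K_\varepsilon$ has a certificate in $(Z,g-c)$.

This condition is definable. Exchanging the players completes the induction.

Now apply Lemma 2.3 with $Z=S$. By continuity and compactness, the sets $\{\varphi\ge c-\varepsilon\}$ form a neighborhood base of $\{\varphi\ge c\}$. So the value is the greatest $w\in\mathbb R^S$ such that, for every $c\in w(S)$, player I nearly holds $\{\varphi\ge c\}$ in $(\{w=c\},w-c)$. By the claim this describes a definable function, and (P3) finishes the proof. ∎

**Corollary 4.5.** *Let the data lie in $\mathbb F$, and let $\varphi$ be continuous and semialgebraic over $\mathbb F$. Let $V(c)$ be the value vector for the payoff $\mathbf P(\varphi(o)\ge c)$. Then $V(c)\in\mathbb F^S$ for all but finitely many $c\in\mathbb F$.*

*Proof.* Let $U(c)$ be the monotone limit, as $\varepsilon\downarrow0$, of the values for $\min(1,\max(0,(\varphi-c)/\varepsilon))$. The function $U$ is definable, and $U(c)\le V(c)\le U(c')$ for all $c'<c$. Hence $V=U$ outside the finitely many discontinuities of $U$. ∎

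**Remark 4.6.** The proof of Theorem 4.4 constructs a first-order formula for the value by effective operations. Over $\mathbb F$, quantifier elimination therefore yields a polynomial and an isolating interval for each entry. We claim no useful complexity bound.

## 5. Conclusions and examples

Taking $\varphi=\underline m$ in Theorem 4.4 recovers the limiting average result of [3], since by [17] it does not matter whether the expectation is taken before or after the limit. The discounted result follows too. At each stage, send the play with probability $\lambda$ to an absorbing state that repeats the current reward.

The first example below shows why staircases arise. The second shows that the restriction to scalar rewards cannot simply be dropped.

**Example 1.** In state 1, player II may stay with reward $0$ or move to state 2 with reward $\frac12$. In state 2, player I may stay with reward $1$ or move to state 1 with reward $\frac12$. Let $\varphi=0$ if $\mathrm{Inf}=\{1\}$, let $\varphi=-1$ if $\mathrm{Inf}=\{2\}$, and let $\varphi=-|\underline m+\overline m-1|$ otherwise.

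On her $k$th visit, let player I stay until the average is at least $1-x_k-1/k$, where $x_k$ is the least average since her previous visit. If both states recur, then $\liminf x_k=\underline m$ and
$$1-\underline m\le\overline m\le\max(\tfrac12,1-\underline m).$$
This forces $\overline m=1-\underline m$, so the value is $0$. Player II chooses the depth of the oscillation, and player I answers along the whole curve of windows $[a,1-a]$.

**Example 2.** There is one state. Player I chooses $i\in\{-1,1\}$ and player II chooses $j\in\{1,3,*\}$. The reward is $(i,j,ij+1)$ for $j\in\{1,3\}$, and $(i,1,3i+2)$ for $j=*$. With $(x_n,y_n,z_n)$ the average reward, the payoff is
$$\liminf\big(z_n+2|y_n-2|\big)-5\limsup\big|x_n+1/y_n\big| .$$
This is a Lipschitz function of the set of limit points, built from functions that are semialgebraic over $\mathbb Q$. We show that the value is $-(1-\ln2)^2$, which is transcendental by the Hermite–Lindemann theorem.

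*Lower bound.* Put $\kappa(y)=-(1-\ln y)^2$. Fix the current average $P=(x,y,z)$, and let
$$\xi(u)=(u-2y)/y^2,\qquad \ell(u)=\kappa(y)+\kappa'(y)(u-y)$$
be the tangents at $y$ to $u\mapsto-1/u$ and to $\kappa$.

Suppose that II plays $*$ with probability $q$, and otherwise a number with mean $u$. The expected second coordinate is $y'=q+(1-q)u$. Player I can reply with mean $x'=\xi(y')\in[-1,1]$. The expected third coordinate is then
$$z'=q\big(3\xi(1)+2\big)+(1-q)\big(u\xi(u)+1\big)+q(1-q)(u-1)(3-u)/y^2 .$$
We have
$$u\xi(u)+1-\ell(u)=\big((u-y)/y-1+\ln y\big)^2\ge0 .$$
Also $3\xi(1)+2\ge\ell(1)$, because $\kappa(u)+3/u$ is convex on $[1,3]$ and equals $2$ at $u=1$. Hence $z'\ge\ell(y')$.

The function $\Phi=(x+1/y)^2+\min(0,z-\kappa(y))^2$ therefore satisfies
$$\langle\nabla\Phi(P),(x',y',z')-P\rangle\le-2\Phi(P).$$
As in [6], the minimax theorem gives one mixed action that achieves this against all $j$. Since $\nabla\Phi$ is Lipschitz, using it at each stage gives
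$$\mathbf E_n\Phi_{n+1}\le\Big(1-\frac2{n+1}\Big)\Phi_n+O(n^{-2}).$$
So $\Phi_n\to0$ almost surely, by supermartingale convergence. As $|\kappa'|\le2$ on $[1,3]$, the payoff is at least $\kappa(2)$.

*Upper bound.* Let $T=1/(1-\ln2)$, $y(t)=e^{1-1/t}$ and $h(t)=(ty(t))'$. Then $y(T)=2$ and $h'=y/t^3$, and $h$ increases on $[1,T]$ from $2$ to a number below $3$.

Take integers $N_k$ with $T<N_{k+1}/N_k\to\infty$. At stages $N_k\le n<TN_k$, player II draws $j\in\{1,3\}$ independently with mean $h(n/N_k)$. At all other stages he plays $*$. Put $X_k(t)=t\,x_{\lfloor tN_k\rfloor}$.

By the strong law for bounded martingale differences, almost surely $y_{\lfloor tN_k\rfloor}\to y(t)$ uniformly on $[1,T]$. The same law and summation by parts give
$$Tz_{\lfloor TN_k\rfloor}=X_k(1)+h(T)X_k(T)-\int_1^TX_kh'\,dt+T+1+o(1).$$
With $-t/y(t)$ in place of $X_k(t)$, the right side equals $-1/T+o(1)$. If $\sigma=\limsup|x_n+1/y_n|$, this substitution changes $X_k$ by at most $T\sigma+o(1)$, and the right side by at most $5T\sigma+o(1)$. Hence the payoff is at most $-T^{-2}=\kappa(2)$.

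We leave open the case of rewards in $\mathbb R^2$. We also leave open whether continuity can be removed from Theorem 4.4; Corollary 4.5 gives only a partial answer.
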